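\documentclass[11pt]{article}
\usepackage[a4paper, margin=27mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\pen}{pen}

\begin{document}

\title{\textbf{Phantom dimension and asymptotically improper solutions in the norm-constrained probabilistic partial least squares regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when the norm constraint, which gives all observed variables the same communality, protects factor analysis and probabilistic partial least squares (PLS) regression from improper solutions.
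We first prove that the constrained maximum likelihood estimate is proper in finite samples, under a sharp condition on the sample size.
We then consider $N$ observations of $p$ variables generated by $r$ strong factors with generic, unequal communalities.
When the latent dimensions are selected by the Bayesian information criterion (BIC), the fitted communality $h^2$ tends to one if and only if $p/N\to\infty$.
For $p=O(N^2)$, the exact order of $1-h^2$ is $\min(1,\sqrt{N/p})$.
The cause is an additional latent dimension with large loadings and vanishing scores.
When $p/N\to\infty$, its contribution ratio tends to $100\%$ and its loadings are irreproducible, although prediction remains asymptotically optimal.
Finally, we show that a single rescaling of the fit removes the artifact.
The resulting estimate is proper, has no tuning parameter, and is consistent for the model without the constraint.
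\end{abstract}

\section{Introduction}
Partial least squares (PLS) regression predicts objective variables from a few linear combinations of explanatory variables.
Its main applications, in chemometrics and genomics, have many more variables than observations.
Probabilistic versions of PLS regression supply a likelihood and a model for the latent variables.
The formulations in Refs.~\cite{Bouhaddani,Hu} assume a common noise variance within each block of variables, while that in Ref.~\cite{Zheng} gives each variable a unique variance.
The latter is a factor analysis model, and it inherits the problem of improper solutions, in which the fitted communality of a variable reaches one.

Arai proposed to remove improper solutions by requiring all rows of the scaled loading matrix to have the same norm, first in factor analysis~\cite{Arai2022} and then in probabilistic PLS regression~\cite{Arai2025}.
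This prescription is scale equivariant and needs no tuning.
Ref.~\cite{Arai2025} proves that it makes the model identifiable, selects the latent dimensions by BIC, interprets them through biplots and contribution ratios, and suggests genome-wide data as an application.
Two questions are left open there.
The absence of improper solutions is supported by numerical evidence and is not proved.
Moreover, consistency is examined only for ten variables simulated from the constrained model, whereas real variables have no reason to share one communality.

Existing theory does not answer these questions.
Sterzinger, Kosmidis and Moustaki~\cite{Sterzinger} prove that certain penalties exclude improper solutions when the sample covariance matrix is nonsingular, and their asymptotic results keep the number of variables fixed.
Nguyen and Hirose~\cite{Nguyen} study BIC under misspecification, also for a fixed number of variables.
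Robertson and Symons~\cite{Robertson} treat the unconstrained likelihood with a singular sample covariance matrix.
The closest work in high dimension is that of Bai and Li~\cite{BaiLi}, who prove consistency of the maximum likelihood estimate when the unique variances are confined to a fixed compact interval.
None of these works imposes the norm constraint.

In this paper, we show that the constraint does give a proper solution in finite samples, but that the protection is lost asymptotically exactly when the variables far outnumber the observations.
The likelihood evades the constraint by spending one latent dimension on filling each loading row up to the required norm.
We call it a phantom dimension, borrowing the name of the auxiliary variables used to impose constraints in structural equation models~\cite{Rindskopf}.
Unlike the familiar spurious factors of overfitted models, which load on a single variable~\cite{Fruhwirth}, it is at least as strong as the true factors in order of magnitude.
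In high dimension it adapts to the noise and comes to dominate the fitted covariance matrix.
The same analysis shows how to recover the true model from the fit.

Sec.~\ref{sec:result} states the theorems.
Sec.~\ref{sec:example} explains them in the case of one factor, and Sec.~\ref{sec:conclusion} concludes.
The proofs are in the appendices.

\section{Statement of the result}\label{sec:result}
There are $p_x$ explanatory and $p_y$ objective variables, and $p_u$ shared and $p_v$ unshared latent dimensions.
Put $p=p_x+p_y$ and $q=p_u+p_v$.
The model of Ref.~\cite{Arai2025} is the normal distribution with a free mean and the covariance matrix
\begin{align}
\Sigma=\Psi+WW^\top,\qquad
\Psi=\diag(\psi_1,\dots,\psi_p)\succ0,\qquad
W=\begin{bmatrix}W_{xu}&W_{xv}\\W_{yu}&0\end{bmatrix}.
\end{align}
Let $w_i$ be the $i$-th row of $\bar W=\Psi^{-1/2}W$; rows are always written as column vectors.
The norm constraint is
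\begin{align}
|w_1|=\dots=|w_p|=c, \label{eq:constraint}
\end{align}
where $c\ge0$ is estimated.
Every variable then has the communality $h^2=c^2/(1+c^2)$, and a solution is improper when $h=1$.

We denote by $\mathcal M_q$ the factor analysis model with $q$ factors under Eq.~\eqref{eq:constraint}, without the zero block.
It contains every PLS model with $p_u+p_v=q$.
After a rotation, it coincides with the one that has $p_u=\min(p_y,q)$.

Let $S$ be the sample covariance matrix of $N$ observations, with divisor $n=N-1$.
Maximum likelihood estimation minimizes
\begin{align}
L=\log\det\Sigma+\tr(\Sigma^{-1}S).
\end{align}
Using the divisor $N$ would multiply the fitted $\Sigma$ by $n/N$ and change none of the results.
We write $L_q$ for the infimum of $L$ on $\mathcal M_q$.
We also need the posterior second moment of the latent variables,
\begin{align}
\Gamma=K+KW^\top\Psi^{-1}S\Psi^{-1}WK,\qquad K=(I+\bar W^\top\bar W)^{-1}. \label{eq:Gamma}
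\end{align}
Here $K$ is the posterior covariance matrix, and the second term is the sample covariance matrix of the factor scores.
If $S=\Sigma$, then $\Gamma=I$.

For the asymptotic results, the observations are independent and normal with covariance matrix $\Psi_0+W_0W_0^\top$.
The matrix $\Psi_0=\diag(\psi_{0i})$ is positive definite, and $W_0$ has $r\ge1$ columns and may have a zero block.
Let $a_i$ be the rows of $A=\Psi_0^{-1/2}W_0$, and write $\av{f}=p^{-1}\sum_if_i$ for an average over the variables.
We assume the following for a fixed $\delta>0$.
\begin{itemize}
\item[(A1)] $N,p\to\infty$ with $\log p=o(N)$, while $r$, $q$ and $p_y$ are fixed.
\item[(A2)] $|a_i|\le1/\delta$ for all $i$, and $\av{aa^\top}\succeq\delta I$.
\item[(A3)] $\av{(\sqrt{a^\top Ma}-1)^2}\ge\delta$ for every positive semidefinite matrix $M$.
\end{itemize}
Condition (A2) is the usual assumption of strong factors.
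Condition (A3) says that the rows $a_i$ have unequal norms, and that no linear change of the latent coordinates makes them equal and nonzero.
If the $a_i$ are drawn independently from a bounded distribution with a density, both conditions hold almost surely for large $p$.

A fit in $\mathcal M_q$, computed from $S$, is called a \emph{near-maximizer} if $L\le L_q+o_P(1)$.
The \emph{BIC fit} is the maximum likelihood estimate in the model that minimizes
\[
NL+(\text{number of parameters})\log N
\]
over $1\le p_u\le p_y$, $p_v\ge0$ and $q\le q_{\max}$, where $q_{\max}>r$ is fixed.
This is the procedure of Ref.~\cite{Arai2025}.
The number of parameters is $p(q+1)+O(1)$.
The notation $x\asymp_Py$ means that $x/y$ and $y/x$ are both bounded in probability.

\subsection{Improper solutions}
The first theorem confirms the purpose of the prescription.
It makes no assumption on the true model and allows $p>N$.

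\begin{theorem}\label{thm:finite}
Let $q<p$.
If all principal submatrices of $S$ of order $q+1$ are nonsingular, then $L$ attains its minimum, with $\Psi\succ0$ and $h<1$, on $\mathcal M_q$ and on every PLS model with $p_u+p_v=q$.
For data with a density, the condition holds almost surely when $N\ge q+2$.
When $2\le N\le q+1$, the likelihood is almost surely unbounded on $\mathcal M_q$.
\end{theorem}

Our main theorem shows how far this solution stays from the boundary $h=1$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and consider the BIC fit or any near-maximizer in $\mathcal M_{r+1}$.
Then $h\to1$ in probability if and only if $p/N\to\infty$.
More precisely,
\begin{align}
1-h^2=O_P\bigl(\sqrt{N/p}+1/\sqrt N\bigr),
\end{align}
and if $p=O(N^2)$, then
\begin{align}
1-h^2\asymp_P\min\bigl(1,\sqrt{N/p}\bigr).
\end{align}
\end{theorem}

By (A2), all true communalities are bounded away from one.
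Nevertheless, when $p/N\to\infty$, all fitted communalities tend to one together.
This degeneration differs from the usual one, in which some $\psi_i$ tends to zero.
Here the unique variances are consistent, as the next two theorems show, and it is the fitted total variances $\Sigma_{ii}=\psi_i/(1-h^2)$ that diverge.

\subsection{Number of latent dimensions}
The mechanism behind Theorem~\ref{thm:main} is present for every ratio of $p$ to $N$.

\begin{theorem}\label{thm:phantom}
Assume (A1)--(A3).
With probability tending to one, BIC selects $q\ge r+1$, and it selects $q=r+1$ if $N=o(p\log N)$.
For every $q>r$, a near-maximizer in $\mathcal M_q$ has the following properties.
\begin{itemize}
\item[(i)] $1/c=O_P(1)$, $\log(1+c^2)=O_P(1+p/N)$, and $\tr\Gamma=q+o_P(1)$.
\item[(ii)] The $(r+1)$-th singular value of $\bar W$ satisfies $\sqrt p/\sigma_{r+1}(\bar W)=O_P(1)$.
There is a unit vector $v$ in the latent space such that
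\begin{align}
|\bar Wv|^2\asymp_P\|\bar W\|_F^2,\qquad c^2\,v^\top\Gamma v=O_P(1/N+1/p).
\end{align}
\item[(iii)] The true parameters are recovered in the sense that
\begin{align}
\frac1p\sum_{i=1}^p\Bigl(\frac{\psi_i}{\psi_{0i}}-1\Bigr)^2
+\frac1{p^2}\bigl\|\Psi_0^{-1/2}(W\Gamma W^\top-W_0W_0^\top)\Psi_0^{-1/2}\bigr\|_F^2
=O_P\Bigl(\frac1N+\frac1p\Bigr).
\end{align}
\end{itemize}
\end{theorem}

The direction $v$ is the phantom dimension.
It carries a nonvanishing share of the loadings, but the variance of its scores tends to zero, although the model assigns it variance one.

Part (iii) gives a repair: fit the constrained model and report
\begin{align}
(\Psi,\;W\Gamma^{1/2})\quad\text{in place of}\quad(\Psi,\;W). \label{eq:repair}
\end{align}
This rescaling is the reduction step of the parameter-expanded EM algorithm~\cite{Liu}, applied once.
It does not increase the rank of the loadings of the objective variables, so a rotation restores the zero block.
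The repaired estimate is proper under the condition of Theorem~\ref{thm:finite}.
When $N=O(p)$, its unique variances attain the mean square rate $1/N$ of Ref.~\cite{BaiLi}, and no bounds on the parameters have to be supplied.

Condition (A3) cannot simply be omitted.
If $a_i^\top Ma_i=1$ for all $i$ and a fixed $M\succ0$, and if $p/N\to\infty$, then BIC selects at most $r$ dimensions with probability tending to one (Appendix~\ref{app:phantom}).

\subsection{Contribution ratio}
The contribution ratio $P_1^{(u)}$ of the first shared dimension is the largest eigenvalue of $\bar W_{yu}^\top\bar W_{yu}$ divided by its trace~\cite{Arai2025}.

\begin{theorem}\label{thm:biplot}
In the setting of Theorem~\ref{thm:main}, let $p/N\to\infty$.
There are a unit vector $v$ and signs $s_i\in\{-1,1\}$, depending on the data, for which the following limits hold in probability.
\begin{itemize}
\item[(i)] $\max_i|w_i/c-s_iv|\to0$.
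Hence $P_1^{(u)}\to1$, and the fitted correlation between variables $i$ and $j$ is $s_is_j+o_P(1)$, uniformly in $i$ and $j$.
\item[(ii)] $\av{sk}\to0$ for every deterministic, uniformly bounded array $(k_i)$.
In particular, $\av{sa}\to0$.
\item[(iii)] $\max_i|\psi_i/\psi_{0i}-1|\to0$.
For each objective variable $j$, the mean squared error of the fitted regression on a new observation is $\psi_{0j}(1+o_P(1))$.
\end{itemize}
\end{theorem}

Thus all arrows of the biplot lie along the first axis and have nearly the maximal length.
Yet the loadings on this axis are asymptotically orthogonal to every true factor.
By (ii), they are also asymptotically orthogonal to the loadings found in an independent replication of the study.
No predictor has an error below $\psi_{0j}$, so the test error gives no warning of this failure.
A small eigenvalue of $\Gamma$ does.

\section{The case of one factor}\label{sec:example}
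Let $r=1$ and $\Psi_0=I$.
Then (A3) says only that the variance of $|a_i|$ across the variables stays away from zero.
Take $q=2$, and let $W_1,W_2$ be the columns of $W$ in an eigenbasis of $\Gamma$, with eigenvalues $\gamma_1\ge\gamma_2$.
Theorem~\ref{thm:phantom} gives $c^2\gamma_2\to0$ and $\gamma_1\to2$.
It follows that $\gamma_2|W_2|^2=o_P(p)$, and part (iii) yields
\begin{align}
W_1W_1^\top=\tfrac12W_0W_0^\top+o_P(p)
\end{align}
in Frobenius norm.
Whatever the distribution of the true loadings, the fit assigns the real factor exactly half of its variance.

The following informal argument explains the threshold; the appendices make it rigorous.
Appending the coordinate $\pm(c^2-a_i^2)^{1/2}$ puts all rows on a sphere, a device also used in inner product search~\cite{Bachrach}.
This adds only about $\log(pc^2)$ to $L$, whereas misfitting the communalities adds a multiple of $p$.
Hence a phantom dimension appears.

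Proposition~\ref{prop:ellipsoid} below shows that the cost of the constraint is exactly that of fitting an ellipse to $p$ points, with a logarithmic penalty on its eccentricity.
In the phantom direction, the points are Gaussian noise of size $N^{-1/2}$.
They are fitted best by two parallel lines at heights $\pm\sqrt{2/(\pi N)}$.
An ellipse with a long axis of order $c$ departs from these lines by a relative amount $c^{-2}$, at a cost of order $(p/N)c^{-4}$.
Balancing this against $\log c^2$ gives $c^2\asymp\sqrt{p/N}$.

\section{Conclusion}\label{sec:conclusion}
The norm constraint yields a proper solution as soon as $N\ge q+2$.
For generic unequal communalities, however, it creates a phantom dimension, and the BIC fit approaches an improper solution exactly when $p/N\to\infty$.
Identifiability and good prediction therefore do not justify interpreting its loadings.
The rescaling in Eq.~\eqref{eq:repair} retains the finite-sample benefit of the constraint and removes this bias.

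The asymptotic results concern complete Gaussian data and a fixed number of objective variables.
We have not determined the exact order of $1-h^2$ when $p/N^2\to\infty$, nor whether $h\to1$ when more than $r+1$ dimensions are imposed.

\appendix

\section{Proof of the existence of proper solutions}\label{app:finite}
Write $S=XX^\top$, where $X$ is a $p\times n$ matrix with rows $X_i$, and put $d_i=\psi_i^{-1/2}$.
For a $q\times n$ matrix $Z$, let
\[
\ell_i=-2\log d_i+|d_iX_i-Z^\top w_i|^2 .
\]
The identity $x^\top(I+\bar W\bar W^\top)^{-1}x=\min_z(|x-\bar Wz|^2+|z|^2)$ gives
\begin{align}
L=\min_Z\Bigl\{\sum_i\ell_i+\|Z\|_F^2\Bigr\}+\log\det(I+\bar W^\top\bar W). \label{eq:ridge}
\end{align}
Unless stated otherwise, $Z$ is the minimizer $KW^\top\Psi^{-1}X$, so that $\Gamma=ZZ^\top+K$.
Applying Eq.~\eqref{eq:ridge} to a subset $J$ of the variables, and using $\bar W_J^\top\bar W_J\preceq\bar W^\top\bar W$, we obtain
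\begin{align}
L\ge\bigl\{\log\det\Sigma_{JJ}+\tr(\Sigma_{JJ}^{-1}S_{JJ})\bigr\}+\sum_{i\notin J}\ell_i. \label{eq:block}
\end{align}
If $S_{JJ}\succ0$, the expression in braces is at least $\log\det S_{JJ}+|J|$, and its sublevel sets are compact sets of positive definite matrices.

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:finite}:}]
Any $q+1$ rows of $X$ are linearly independent.
Hence there is $\epsilon>0$ such that no subspace of dimension at most $q$ is within distance $\epsilon$ of $q+1$ rows.
Given the parameters, choose $J$ of size $q+1$ that contains all rows within distance $\epsilon$ of the row space of $Z$.
Then $\ell_i\ge-2\log d_i+\epsilon^2d_i^2$ for $i\notin J$.

All terms in Eq.~\eqref{eq:block} are now bounded below, so on a sublevel set of $L$ they are also bounded above.
Thus $\Sigma_{JJ}$ stays in a compact set of positive definite matrices, and $d_i$ stays in a compact subset of $(0,\infty)$ for $i\notin J$.
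As in Lemma~1 of Ref.~\cite{Arai2025}, the correlation matrix of $\Sigma_{JJ}$ is $(1-h^2)I$ plus a singular positive semidefinite matrix, so its smallest eigenvalue is $1-h^2$.
Therefore $c$ is bounded, and $\psi_j=(1-h^2)\Sigma_{jj}$ stays in a compact subset of $(0,\infty)$ for $j\in J$.
There are finitely many choices of $J$, so the sublevel sets of $L$ in $\mathcal M_q$ are compact.
The PLS models are closed subsets, and all the minima are attained.

For data with a density and $n\ge q+1$, the condition on $S$ holds almost surely.
If $n\le q$, then $S+x\diag(S)$ belongs to $\mathcal M_q$ for every $x>0$.
As $x\to0$, its determinant tends to zero and the trace term of $L$ is at most $p$.
\end{proof}

The asymptotic proofs use the following form of the likelihood.
It is a reparametrization of the free energy of the EM algorithm~\cite{Neal}.
Ellipsoid fitting appears in a different role in minimum trace factor analysis~\cite{Saunderson}.
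We write $\|\cdot\|$ for the operator norm.

\begin{proposition}\label{prop:ellipsoid}
For any $\Gamma\succ0$ and any $q\times n$ matrix $U$ with $\|U\|<1$, put $b_i=d_iUX_i$, $g_i=\Gamma^{1/2}w_i$, $\pen(\Gamma)=\tr\Gamma-\log\det\Gamma-q$, and
\begin{align}
\Phi=\sum_i\bigl(-2\log d_i+d_i^2|X_i|^2-|b_i|^2\bigr)-\log\det(I-UU^\top)
+\sum_i|b_i-g_i|^2+\pen(\Gamma). \label{eq:Phi}
\end{align}
Then $L=\min_{U,\Gamma}\Phi$.
The minimum is attained at the matrix $\Gamma$ of Eq.~\eqref{eq:Gamma} and $U=\Gamma^{-1/2}Z$.
There, the terms with index $i$ add up to $\Phi_i=\ell_i+w_i^\top Kw_i$.
\end{proposition}

\begin{proof}[\textbf{\upshape Proof:}]
In Eq.~\eqref{eq:ridge}, use $\log\det B=\min_{K\succ0}\{\tr(KB)-\log\det K-q\}$.
This shows that $L$ is the minimum over all $Z$ and $K\succ0$ of
\[
\sum_i(\ell_i+w_i^\top Kw_i)+\tr(ZZ^\top+K)-\log\det K-q .
\]
The substitution $Z=\Gamma^{1/2}U$, $K=\Gamma^{1/2}(I-UU^\top)\Gamma^{1/2}$ is a bijection, and it turns this expression into $\Phi$.
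\end{proof}

The norm constraint says that the points $g_i$ lie on the ellipsoid $g^\top\Gamma^{-1}g=c^2$.
For a near-maximizer, no change of $(d,\bar W,U,\Gamma)$ that respects the constraint can decrease $\Phi$ by more than $o_P(1)$.
Replacing $(\Gamma,\bar W)$ by $(x\Gamma,\bar W/\sqrt x)$ with $x=q/\tr\Gamma$ decreases $\Phi$ by $\tr\Gamma-q-q\log(\tr\Gamma/q)$.
Consequently,
\begin{align}
\tr\Gamma=q+o_P(1). \label{eq:trace}
\end{align}

\section{Proof of the existence of the phantom dimension}\label{app:phantom}
By scale equivariance, we take $\Psi_0=I$.
We may then write
\[
X=AF+E,
\]
where the $r\times n$ matrix $F$ and the $p\times n$ matrix $E$ have independent $\mathcal N(0,1/n)$ entries.
Let $E_i$ be the rows of $E$, and put $\omega=1+p/n$ and $L_*=\sum_i|E_i|^2$.
Note that $\omega=o(p)$.

Outside an event of arbitrarily small probability, standard Gaussian bounds~\cite{Vershynin} and (A1) give
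\begin{gather}
\|E\|^2\le C\omega,\qquad \sum_i(|E_i|^2-1)^2\le C\omega,\qquad \|FF^\top-I\|\le C/\sqrt n, \label{eq:R1}\\
\max_{i,j}\bigl|[EE^\top-I]_{ij}\bigr|+\max_i|FE_i|=o(1). \label{eq:R2}
\end{gather}
We argue deterministically on such an event, for large $N$, and treat the other $O_P$ and $o_P$ bounds in the same way.
The positive constants $C$ and $\kappa$ may change from line to line.
They may depend on the excluded probability, but not on $N$ or $p$.
By Eqs.~\eqref{eq:R1} and \eqref{eq:R2}, the rows of $F$ together with any bounded number of rows of $E$ have Gram matrix $I+o(1)$.

Given parameters in $\mathcal M_q$, let $P$ be the orthogonal projection onto the span of the rows of $Z$ and $F$.
Define
\begin{align}
J=\{i:|PE_i|^2>1/2\},\qquad
\Delta=\sum_{i\notin J}\bigl\{(d_i-1)^2+|Z^\top w_i-F^\top a_i|^2\bigr\}.
\end{align}
On any set of $4(q+r)+1$ indices, the sum of $|PE_i|^2$ is at most $2(q+r)$.
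Hence $|J|\le4(q+r)$.
It follows that $S_{JJ}\succeq I/2$, and that the singular values of the stacked matrix $[F;X_J]$ lie between $\kappa$ and $C$.

\begin{lemma}\label{lem:coarse}
All parameters in $\mathcal M_q$ satisfy
\begin{align}
\sum_{i\notin J}\ell_i\ge L_*-C\omega+\kappa\Delta,\qquad L\ge L_*-C\omega+\kappa\Delta. \label{eq:coarse}
\end{align}
If $q>r$, then
\begin{align}
L_q\le L_*+(r+1)\log p+C. \label{eq:upper}
\end{align}
\end{lemma}

\begin{proof}[\textbf{\upshape Proof:}]
For $i\notin J$, put $e_i=|E_i|^2-|PE_i|^2\ge1/3$.
Then $\ell_i=-2\log d_i+d_i^2e_i+|d_iPX_i-Z^\top w_i|^2$.
Since $\log d_i\le d_i-1$,
\[
-2\log d_i+d_i^2e_i\ge e_i+2(d_i-1)(e_i-1)+e_i(d_i-1)^2
\ge e_i+\tfrac16(d_i-1)^2-6(e_i-1)^2 .
\]
Also,
\[
|Z^\top w_i-F^\top a_i|^2\le3|d_iPX_i-Z^\top w_i|^2+3|PE_i|^2+C(d_i-1)^2 .
\]
Sum these inequalities, using Eq.~\eqref{eq:R1} and $\sum_i|PE_i|^2\le(q+r)\|E\|^2$.
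This gives the first bound in Eq.~\eqref{eq:coarse}, and Eq.~\eqref{eq:block} gives the second.
For Eq.~\eqref{eq:upper}, insert $d_i=1$, $w_i=(a_i,(\delta^{-2}-|a_i|^2)^{1/2},0,\dots,0)$ and $Z=[F;0]$ into Eq.~\eqref{eq:ridge}.
\end{proof}

Let $W'$ and $A'$ be $\bar W$ and $A$ with the rows in $J$ replaced by zero.
Then $\|W'Z-A'F\|_F^2\le\Delta$ and $A'^\top A'\succeq(\delta p/2)I$.
Let $\Pi$ project onto the orthogonal complement of the columns of $A'$.
For $c>0$, write $(I-\Pi)W'=cA'R$.
Since $\|A'R\|_F\le\sqrt p$, the matrix $R$ is bounded, and (A3) gives
\begin{align}
\|\Pi W'\|_F^2=\sum_{i\notin J}|w_i-cR^\top a_i|^2
\ge c^2\sum_{i\notin J}(1-|R^\top a_i|)^2\ge\kappa c^2p. \label{eq:outside}
\end{align}

\begin{lemma}\label{lem:under}
If $q\le r$, then $L_q\ge L_*+\kappa p$.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof:}]
By Lemma~\ref{lem:coarse}, it suffices to show $\Delta\ge\kappa p$.
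Put $H=ZF^\top(FF^\top)^{-1}$, so that $\|W'H-A'\|_F^2\le2\Delta$.
If $\Delta/p$ is sufficiently small, then $\sigma_r(W'H)\ge\sqrt{\delta p}/2$.
This forces $q=r$, $c>0$, and $H$ invertible.
With $+$ denoting the pseudoinverse, we have $W'=W'H(W'H)^+W'$, and hence
\[
\|\Pi W'\|_F\le\|\Pi W'H\|\,\|(W'H)^+\|\,\|W'\|_F\le Cc\sqrt\Delta .
\]
Comparison with Eq.~\eqref{eq:outside} gives $\Delta\ge\kappa p$.
\end{proof}

The next lemma shows that the term $(r+1)\log p$ in Eq.~\eqref{eq:upper} is unavoidable.
Its proof must allow some $d_j$ to be very large.

\begin{lemma}\label{lem:fine}
A near-maximizer with $q>r$ satisfies $c\ge\kappa$, $\sigma_{r+1}(\bar W)\ge\kappa\sqrt p$, and
\begin{align}
L\ge L_*+(r+1)\log p+\log c^2+\kappa\Delta-C\omega. \label{eq:fine}
\end{align}
\end{lemma}

\begin{proof}[\textbf{\upshape Proof:}]
Lemma~\ref{lem:coarse} gives $\Delta=o(p)$, and Eq.~\eqref{eq:trace} gives $\|Z\|\le C$.
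From $c\sqrt p\,\|Z\|\ge\|W'Z\|_F\ge\kappa\sqrt p$ we get $c\ge\kappa$.
Let $v$ be a leading right singular vector of $\Pi W'$.
By Eq.~\eqref{eq:outside},
\begin{align}
|\Pi W'v|\ge\kappa c\sqrt p. \label{eq:v}
\end{align}

For a small constant $\kappa_0$, let
\[
J_1=\{j\in J:\ d_j\ge1,\ |X_j-Z^\top w_j/d_j|\le\kappa_0\}.
\]
If $j\in J\setminus J_1$, then either $d_j<1$ or $\ell_j\ge-2\log d_j+\kappa_0^2d_j^2$.
In both cases $\ell_j\ge-C$.

Let $[G_0,G_1]$ be the pseudoinverse of $[F;X_{J_1}]$, where $G_0$ has $r$ columns.
It is a right inverse, and its norm is bounded independently of $\kappa_0$.
Let the $r+1$ columns of $Q$ be an orthonormal basis of the column space of $[A',W'v]$.
The rows of $Q$ in $J$ vanish.
Consider the square matrix
\[
B=\begin{bmatrix}Q^\top\bar W\\ \bar W_{J_1}\end{bmatrix}[\,ZG_0,\ v,\ ZG_1\,].
\]
Divide its first $r+1$ rows by $\sqrt p$, the row of each $j\in J_1$ by $d_j$, and column $r+1$ by $c$.
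Since $W'Z=A'F+o(\sqrt p)$, the result is
\[
\begin{bmatrix}B_0+o(1)&o(1)\\O(1)&I+B_1\end{bmatrix},
\qquad B_0=p^{-1/2}Q^\top[A',W'v/c],\qquad\|B_1\|\le C\kappa_0 .
\]
Choose $\kappa_0$ so that $\|B_1\|\le1/2$.
The matrix $B_0$ is bounded, and
\[
|\det B_0|=\det(A'^\top A'/p)^{1/2}\,\frac{|\Pi W'v|}{c\sqrt p}\ge\kappa .
\]
The upper left block equals $p^{-1/2}Q^\top\bar W[ZG_0,v/c]$, so $\sigma_{r+1}(\bar W)\ge\kappa\sqrt p$.
Moreover, $|\det B|\ge\kappa c\,p^{(r+1)/2}\prod_{j\in J_1}d_j$.

On the other hand, $B$ is $\bar W$ multiplied on both sides by matrices of bounded norm.
Thus $(\det B)^2\le C\det(I+\bar W^\top\bar W)$.
Using $\ell_j\ge-2\log d_j$ on $J_1$, we conclude that
\[
\sum_{j\in J}\ell_j+\log\det(I+\bar W^\top\bar W)\ge(r+1)\log p+\log c^2-C .
\]
Adding the first bound of Eq.~\eqref{eq:coarse} proves Eq.~\eqref{eq:fine}.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:phantom}:}]
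For $q\le r$, Lemmas~\ref{lem:coarse} and \ref{lem:under} give $N(L_q-L_{r+1})\ge\kappa Np$.
This exceeds the difference $O(p\log N)$ of the BIC penalties.
For $q>r+1$, Lemmas~\ref{lem:coarse} and \ref{lem:fine} give $N(L_{r+1}-L_q)\le C(N+p)$, while the penalty increases by at least $(p-C)\log N$.
Every candidate is contained in some $\mathcal M_q$, and $\mathcal M_{r+1}$ is itself a candidate.
The assertions on BIC follow.

Now take a near-maximizer with $q>r$.
Eqs.~\eqref{eq:upper} and \eqref{eq:fine} give
\begin{align}
\Delta\le C\omega,\qquad\log c^2\le C\omega. \label{eq:Delta}
\end{align}
Together with $c\ge\kappa$ and Eq.~\eqref{eq:trace}, this proves (i).
Since $v$ is a right singular vector of $\Pi W'$, Eq.~\eqref{eq:v} gives
\begin{align}
\kappa c^2p\;v^\top\Gamma v\le\tr(\Pi W'\Gamma W'^\top)
\le\|\Pi W'Z\|_F^2+\tr(\bar WK\bar W^\top)\le\Delta+q\le C\omega. \label{eq:thin}
\end{align}
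As $\|\bar W\|_F^2=c^2p$ and $|\bar Wv|\ge|\Pi W'v|$, this proves (ii).

For any $i$, replacing $(d_i,w_i)$ by $(1,cv)$ in $\Phi$ changes $\Phi_i$ to at most $2|X_i|^2+2c^2v^\top\Gamma v\le C$.
Hence
\begin{align}
\ell_i\le\Phi_i\le C\qquad\text{for all }i. \label{eq:row}
\end{align}
It follows that $d_i\ge\kappa$ and $|X_i-Z^\top w_i/d_i|^2\le(C+2\log d_i)/d_i^2\le C$.
Using these bounds on $J$, and Eq.~\eqref{eq:Delta} with $d_i\ge\kappa$ outside $J$, we find
\[
\sum_i(\psi_i-1)^2+\|WZ-AF\|_F^2\le C\omega .
\]
Finally, $W\Gamma W^\top=(WZ)(WZ)^\top+WKW^\top$ and $\tr(WKW^\top)\le C$.
With Eq.~\eqref{eq:R1}, this gives $\|W\Gamma W^\top-AA^\top\|_F\le C\sqrt{p\omega}$, which proves (iii).
\end{proof}

Lemma~\ref{lem:coarse} does not use (A3).
If $a_i^\top Ma_i=1$ for all $i$, the choice $d_i=1$, $w_i=M^{1/2}a_i$, $Z=M^{-1/2}F$ gives $L_r\le L_*+r\log p+C$.
Then $N(L_r-L_q)\le CN(\omega+\log p)$, which is $o(p\log N)$ when $p/N\to\infty$.
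This proves the remark on (A3) in Sec.~\ref{sec:result}.

\section{Proof of the threshold for improper solutions}\label{app:main}
Two candidates with the same $q$ have BIC penalties that differ by $O(\log N)$.
Hence the BIC fit satisfies $L\le L_q+O(\log N/N)$, and it is a near-maximizer in the selected dimension.
If $p=O(N)$, Theorem~\ref{thm:phantom} gives $c=O_P(1)$, that is, $1-h^2\asymp_P1$.
If $p/N\to\infty$, BIC selects $q=r+1$.
By passing to subsequences, it therefore suffices to consider a near-maximizer with
\[
q=r+1,\qquad p/n\to\infty .
\]
Put $\varepsilon=\sqrt{n/p}+1/\sqrt n$.
We must show that $c^2\ge\kappa/\varepsilon$, and that $c^2\le C/\varepsilon$ when $p=O(n^2)$.

Below, $\Var$ and $\Cov$ refer to the average $\av{\cdot}$ over the variables, and $f=O_*(x)$ means $\av{|f|^2}^{1/2}\le Cx$.
For $M\succeq0$, (A2) gives $\av{a^\top Ma}\ge\delta\|M\|$.
Apply (A3) to $M/\av{a^\top Ma}$, and use $|x^2-1|\ge|x-1|$ for $x\ge0$.
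This yields
\begin{align}
\Var(a^\top Ma)\ge\delta^3\|M\|^2. \label{eq:spread}
\end{align}

We first record bounds that are uniform over the sample space, since the phantom scores depend on the noise.
Let $m_\lambda(t)=\mathbb E|Y|$ for $Y\sim\mathcal N(t,\lambda^2)$.

\begin{lemma}\label{lem:emp}
Let $k_i\in\mathbb R$ and $a_i\in\mathbb R^r$ be deterministic and uniformly bounded.
For $u\in\mathbb R^n$ with $\lambda=|u|\le1$ and $\tau\in\mathbb R^r$, put $\xi_i=\sqrt n\,u^\top E_i$ and $t_i=\tau^\top a_i$.
Uniformly in $u$ and $\tau$,
\begin{align}
|\av{k\xi}|+\bigl|\av{k(|\xi|-m_\lambda(0))}\bigr|&=O_P(\sqrt{n/p}), \label{eq:emp1}\\
\av{k(|\xi+t|-|\xi|-m_\lambda(t)+m_\lambda(0))}&=|\tau|\,O_P(\sqrt{n/p}). \label{eq:emp2}
\end{align}
\end{lemma}

\begin{proof}[\textbf{\upshape Proof:}]
The supremum of $|\av{k\xi}|$ is the norm of a centered Gaussian vector in $\mathbb R^n$ whose coordinates have variance $O(1/p)$.
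Symmetrization and the contraction inequality~\cite[Theorem 4.12]{LT} bound the expected supremum of the second term in Eq.~\eqref{eq:emp1} by a multiple of that of the first.

For independent observations and a class of sets of Vapnik--Chervonenkis dimension $V$, the expected uniform deviation of an average of $p$ indicators is at most $C\sqrt{V/p}$~\cite[Sec.~8.3]{Vershynin}.
The proof, by symmetrization and the entropy integral, allows bounded weights and nonidentical distributions.
Half-spaces in $\mathbb R^{n+r}$ have $V\le n+r+1$.
Applied to the points $(\sqrt nE_i,a_i)$, the bound gives
\[
\sup_{u,\tau}\bigl|\av{ka\,(\sgn(\xi+t)-\mathbb E\sgn(\xi+t))}\bigr|=O_P(\sqrt{n/p}).
\]
Eq.~\eqref{eq:emp2} follows from $|\xi+t|-|\xi|=t\int_0^1\sgn(\xi+xt)\,dx$.
\end{proof}

By linearity, the lemma holds uniformly over weights $k_i$ that are polynomials in $a_i$ of bounded degree with bounded coefficients.
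Approximating $x\mapsto(1-x)_+^{1/2}$ uniformly by polynomials on a bounded interval, we also obtain
\begin{align}
\av{(1-a^\top Ma)_+^{1/2}\,(|\xi+t|-m_\lambda(t))}=o_P(1), \label{eq:emp3}
\end{align}
uniformly in $|u|\le1$, bounded $\tau$ and bounded $M$.

\subsection{Position of the ellipsoid}
Take $U$, $b_i$ and $g_i$ at the minimum in Proposition~\ref{prop:ellipsoid}.
Rotate the latent space so that $\Gamma=\diag(\gamma_1,\dots,\gamma_q)$ with decreasing entries.
Write $U=[U_1;u^\top]$ and $g_i=(g_i',g_{iq})$, separating the last coordinate, and define
\begin{gather*}
\Lambda=c^{-2}\diag(\gamma_1,\dots,\gamma_r)^{-1},\qquad\nu=\|\Lambda\|,\qquad\theta=c\sqrt{n\gamma_q},\\
T=U_1F^\top,\qquad M=T^\top\Lambda T,\qquad\tau=\sqrt n\,Fu .
\end{gather*}
The quantities $\nu$, $\theta$ and $\tau$ measure the curvature, thickness and tilt of the ellipsoid.
The norm constraint reads
\begin{align}
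g_{iq}=\theta s_i\rho_i/\sqrt n,\qquad\rho_i=(1-g_i'^\top\Lambda g_i')^{1/2},\qquad s_i\in\{-1,1\}. \label{eq:sheets}
\end{align}
By Eq.~\eqref{eq:trace},
\begin{align}
c^2\nu=1/\gamma_r\ge\kappa. \label{eq:cnu}
\end{align}

\begin{lemma}\label{lem:position}
The quantities $\theta$, $|\tau|$, $\nu$, $\max_id_i$ and $\max_i|g_i|$ are bounded.
Moreover,
\[
T^\top T=I+o(1),\quad U_1=TF+o(1),\quad d-1=O_*(n^{-1/2}),\quad g'-Ta=O_*(n^{-1/2}).
\]
\end{lemma}

\begin{proof}[\textbf{\upshape Proof:}]
Eq.~\eqref{eq:thin} gives $\theta\le C$, so $|g_{iq}|\le C/\sqrt n$.
We have $U^\top g_i=Z^\top w_i$ and
\[
\sum_i|(I-UU^\top)g_i|^2\le\sum_ig_i^\top(I-UU^\top)g_i=\sum_iw_i^\top Kw_i\le q .
\]
Together with Eq.~\eqref{eq:Delta}, this gives
\begin{align}
\sum_{i\notin J}\bigl\{|U^\top g_i-F^\top a_i|^2+|g_i-UF^\top a_i|^2\bigr\}\le Cp/n. \label{eq:g}
\end{align}
The last coordinate of the second term and (A2) show that $|\tau|\le C$.
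Substituting the approximation $g_i'\approx Ta_i$ from the second term into the first gives $\|U_1^\top T-F^\top\|\le C/\sqrt n$.
Multiplication by $F$ yields $T^\top T=I+o(1)$, and then $U_1=TF+o(1)$.

By Eq.~\eqref{eq:R2}, every $X_i$ is therefore at distance at least $1/2$ from the row space of $U_1$.
Thus $|d_iX_i-Z^\top w_i|\ge d_i/2-1$, and Eq.~\eqref{eq:row} implies $d_i\le C$.
It also implies $|g_i|^2=|Z^\top w_i|^2+w_i^\top Kw_i\le C$.
The indices in $J$ can now be included in Eqs.~\eqref{eq:Delta} and \eqref{eq:g}, which gives the two $O_*$ bounds.
Finally, $1\ge\av{g'^\top\Lambda g'}\ge\kappa\nu$.
\end{proof}

We next remove the tilt.
Let $e$ be the unit vector in the direction $(-(T^\top)^{-1}Fu,1)$, and put $u_0=U^\top e$.
Then $Fu_0=0$ and $|u-u_0|\le C|\tau|/\sqrt n$.
In an orthonormal basis of the latent space that ends with $e$, the matrix $U$ becomes $[\tilde U_1;u_0^\top]$.
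From now on,
\[
\lambda=|u_0|,\qquad\xi_i=\sqrt n\,u_0^\top E_i,\qquad t_i=\tau^\top a_i,\qquad\zeta_i=\sqrt n\,d_iu^\top X_i .
\]
By Eq.~\eqref{eq:R1} and Lemma~\ref{lem:position},
\begin{align}
\zeta=d(\xi+t)+O_*(|\tau|/\sqrt n),\qquad\xi=O_*(1),\qquad\av{|d\xi-\xi|}\le C/\sqrt n. \label{eq:zeta}
\end{align}
Keep only the last coordinate of $b_i-g_i$, and use $\pen(\Gamma)\ge-1-\log\gamma_q$.
This gives
\begin{align}
\sum_i|b_i-g_i|^2+\pen(\Gamma)\ge\frac pn\av{(\zeta-\theta s\rho)^2}+\log(nc^2)-C. \label{eq:fit}
\end{align}

We compare the fit with the following competitors, which keep the same $d_i$.
Choose a positive number $\nu^\circ\to0$ and a vector $u^\circ$ such that $Fu^\circ=0$, $|u^\circ|\to1$, and $U^\circ=[\tilde U_1;u^{\circ\top}]$ has norm less than one.
Put
\[
z_i=d_i\tilde U_1X_i,\qquad\xi_i^\circ=\sqrt n\,u^{\circ\top}E_i,\qquad
\rho_i^\circ=(1-\nu^\circ|z_i|^2)^{1/2},\qquad\theta^\circ=\av{|d\xi^\circ|}/\av{\rho^\circ}.
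\]
The $z_i$ are bounded, so $\rho_i^\circ\to1$ uniformly, and Lemmas~\ref{lem:emp} and \ref{lem:position} give $\theta^\circ\to\sqrt{2/\pi}$.
With the convention $\sgn0=1$, set
\[
w_i^\circ=\bigl(z_i,\ \sgn(\xi_i^\circ)\rho_i^\circ/\sqrt{\nu^\circ}\bigr),\qquad
\Gamma^\circ=\diag\bigl(1,\dots,1,\nu^\circ(\theta^\circ)^2/n\bigr).
\]
All rows have $|w_i^\circ|^2=1/\nu^\circ$, so the competitor is admissible.
It satisfies
\begin{align}
\sum_i|b_i^\circ-g_i^\circ|^2+\pen(\Gamma^\circ)
=\frac pn\av{(|d\xi^\circ|-\theta^\circ\rho^\circ)^2}+\log(n/\nu^\circ)+O(1). \label{eq:comp}
\end{align}

\subsection{Degeneration of the ellipsoid}
\begin{lemma}\label{lem:flat}
We have $\lambda\to1$, $\tau\to0$, $\nu\to0$, $\theta\to\sqrt{2/\pi}$ and $\av{s\xi}\to\sqrt{2/\pi}$.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof:}]
Take $u^\circ$ orthogonal to the rows of $F$ and $\tilde U_1$, with $|u^\circ|^2=1-n/p$, and take $\nu^\circ=n/p$.
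Since $\det(I-UU^\top)\le\det(I-\tilde U_1\tilde U_1^\top)$, the term $-\log\det(I-UU^\top)$ of $\Phi$ increases by at most $\log(p/n)$.
Also,
\[
\sum_i|b_i|^2-\sum_i|b_i^\circ|^2=\frac pn\av{(d\xi)^2-(d\xi^\circ)^2}.
\]
Compare the two values of $\Phi$ by Eqs.~\eqref{eq:fit} and \eqref{eq:comp}, use $c\ge\kappa$, and multiply by $n/p$.
Since $(n/p)\log(p/n)\to0$,
\[
\av{(\zeta-\theta s\rho)^2-(d\xi)^2}
\le\av{(|d\xi^\circ|-\theta^\circ\rho^\circ)^2-(d\xi^\circ)^2}+o(1)=-\frac2\pi+o(1).
\]
By Eqs.~\eqref{eq:emp1} and \eqref{eq:zeta}, the left side equals $\av{t^2-2\theta\rho s(\xi+t)+\theta^2\rho^2}+o(1)$.

Lemma~\ref{lem:position} shows that $\rho-(1-a^\top Ma)_+^{1/2}$ tends to zero in mean square.
Hence Eq.~\eqref{eq:emp3} gives $\av{\rho|\xi+t|}=\av{\rho\,m_\lambda(t)}+o(1)$.
Put $\chi_\lambda(t)=t^2+2\lambda^2/\pi-m_\lambda(t)^2$.
Completing the square, we arrive at
\begin{align}
\frac2\pi(1-\lambda^2)+\av{\chi_\lambda(t)}+\av{(m_\lambda(t)-\theta\rho)^2}
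+2\theta\av{\rho\,(|\xi+t|-s(\xi+t))}\le o(1). \label{eq:four}
\end{align}

The function $\chi_1$ is even and vanishes at zero.
For $t>0$ and $Y\sim\mathcal N(t,1)$, the derivative $\chi_1'(t)$ is twice the covariance of $|Y|$ and $\sgn Y$.
This covariance is positive, because $\mathbb E[\sgn Y\mid|Y|]=\tanh(t|Y|)$ is strictly increasing in $|Y|$.
Thus $\chi_\lambda(t)=\lambda^2\chi_1(t/\lambda)>0$ for $\lambda>0$ and $t\ne0$, while $\chi_0=0$.

All four terms in Eq.~\eqref{eq:four} are therefore nonnegative, and each tends to zero.
The first gives $\lambda\to1$.
As the $t_i$ are bounded, the second gives $\av{t^2}\to0$, so $\tau\to0$.
The third then gives $\av{(\sqrt{2/\pi}-\theta\rho)^2}\to0$.
Since $\rho_i\le1$, we obtain $\theta\ge\kappa$ and $\Var(\rho^2)\to0$, and hence $\Var(a^\top Ma)\to0$.
Eq.~\eqref{eq:spread} and $\|M\|\ge\nu/2$ yield $\nu\to0$.
Therefore $\rho_i\to1$ uniformly and $\theta\to\sqrt{2/\pi}$.
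The fourth term gives $\av{s\xi}=\av{|\xi|}+o(1)\to\sqrt{2/\pi}$.
\end{proof}

By Eq.~\eqref{eq:cnu}, this already proves $c\to\infty$.

\subsection{Rate of degeneration}
\begin{lemma}\label{lem:expand}
With $\alpha=|\tau|+\nu$,
\begin{align}
\Var(|\zeta|-\theta\rho)=\Var|d\xi|+\Bigl(1-\frac2\pi\Bigr)\av{t^2}
+\frac{\theta^2}4\Var(a^\top Ma)+O(\varepsilon\alpha+\alpha^3). \label{eq:expand}
\end{align}
\end{lemma}

\begin{proof}[\textbf{\upshape Proof:}]
Put
\[
\phi_i=|\xi_i+t_i|-|\xi_i|,\qquad
\eta_i=\tfrac12a_i^\top Ma_i+\tfrac18(a_i^\top Ma_i)^2,\qquad f_i=\phi_i+\theta\eta_i .
\]
Then $|\phi_i|\le C|\tau|$ and $|f_i|\le C\alpha$.
Taylor's formula and Lemma~\ref{lem:position} give $\rho=1-\eta+O_*(\nu/\sqrt n+\nu^3)$.
With Eq.~\eqref{eq:zeta}, we obtain
\[
|\zeta|-\theta\rho=|d\xi|+f-\theta+O_*(\varepsilon\alpha+\alpha^3).
\]
The last bound of Eq.~\eqref{eq:zeta} gives $\Cov(|d\xi|,f)=\Cov(|\xi|,f)+O(\varepsilon\alpha)$.
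Up to the error in Eq.~\eqref{eq:expand}, the difference $\Var(|\zeta|-\theta\rho)-\Var|d\xi|$ therefore equals
\[
\Var(|\xi|+f)-\Var|\xi|
=\bigl\{\Var|\xi+t|-\Var|\xi|\bigr\}+2\theta\Cov(|\xi+t|,\eta)+\theta^2\Var\eta .
\]

We evaluate the three terms by Lemma~\ref{lem:emp} and the expansion
\begin{align}
m_\lambda(t)=\lambda\sqrt{2/\pi}+\frac{t^2}{\lambda\sqrt{2\pi}}+O(t^4), \label{eq:m}
\end{align}
which is uniform for $\lambda$ near one.
The term in braces is $\av{t^2}+2\av{t\xi}-2\av{|\xi|}\av\phi-\av\phi^2$, where
\[
\av{t\xi}=O(\varepsilon|\tau|),\qquad\av{|\xi|}=\lambda\sqrt{2/\pi}+O(\varepsilon),\qquad
\av\phi=\frac{\av{t^2}}{\lambda\sqrt{2\pi}}+O(\varepsilon|\tau|+|\tau|^4).
\]
It thus equals $(1-2/\pi)\av{t^2}+O(\varepsilon\alpha+\alpha^3)$.
The weight $\eta_i/\nu$ is a polynomial in $a_i$ with bounded coefficients, so
\[
\Cov(|\xi+t|,\eta)=\Cov(m_\lambda(t),\eta)+O(\varepsilon\nu)=O(\nu|\tau|^2+\varepsilon\nu).
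\]
Finally, $\Var\eta=\frac14\Var(a^\top Ma)+O(\nu^3)$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:main}:}]
By Lemma~\ref{lem:flat}, $\alpha\to0$ and $\theta\ge\kappa$.
Lemma~\ref{lem:expand}, (A2) and Eq.~\eqref{eq:spread} give
\[
\av{(\zeta-\theta s\rho)^2}\ge\Var(|\zeta|-\theta\rho)
\ge\Var|d\xi|+\kappa\alpha^2-C\varepsilon\alpha
\ge\Var|d\xi|+\kappa\nu^2-C\varepsilon^2 .
\]

Now use the competitor with $u^\circ=u_0$ and $\nu^\circ=\varepsilon$.
Its matrix $U^\circ$ is a rotation of $U$, so the first two terms of Eq.~\eqref{eq:Phi} do not change.
By the choice of $\theta^\circ$, the average in Eq.~\eqref{eq:comp} is $\Var(|d\xi|-\theta^\circ\rho^\circ)$.
We have $z=\tilde Ta+O_*(n^{-1/2})$ with $\tilde T=\tilde U_1F^\top$.
The proof of Lemma~\ref{lem:expand} thus applies with $\tau=0$ and $\varepsilon\tilde T^\top\tilde T$ in place of $M$.
It bounds this variance by $\Var|d\xi|+C\varepsilon^2$.

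Put $\mu=p\varepsilon^2/n\ge1$.
Comparison of Eqs.~\eqref{eq:fit} and \eqref{eq:comp} gives
\begin{align}
\kappa\mu(\nu/\varepsilon)^2+\log(c^2\varepsilon)\le C\mu. \label{eq:balance}
\end{align}
By Eq.~\eqref{eq:cnu}, $\log(c^2\varepsilon)\ge-\log(\nu/\varepsilon)-C$.
If $x=\nu/\varepsilon\ge1$, division by $\mu$ gives $\kappa x^2-\log x\le C$.
Hence $\nu\le C\varepsilon$ in all cases, and $c^2\ge\kappa/\varepsilon$.
If $p=O(n^2)$, then $\mu$ is bounded and $\varepsilon\asymp\sqrt{n/p}$, and Eq.~\eqref{eq:balance} also gives $c^2\le C/\varepsilon$.
Since $1-h^2=1/(1+c^2)$, the theorem follows.
\end{proof}

\section{Proof of the limits of the biplot and the prediction error}
We prove Theorem~\ref{thm:biplot}, keeping the notation of Appendix~\ref{app:main}.

(i) By Eq.~\eqref{eq:sheets}, $w_i/c=(\Lambda^{1/2}g_i',s_i\rho_i)$.
Since $\nu\to0$ and the $g_i'$ are bounded, this equals $(0,s_i)+o(1)$ uniformly.
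The last coordinate vector serves as $v$.
The statements on the contribution ratio and the correlations follow, because $h\to1$.

(ii) Fix a real number $x$.
Apply Lemma~\ref{lem:emp} with unit weights and with $k_i$ in place of $a_i$.
By Eq.~\eqref{eq:m},
\[
\av{s\xi}+x\av{sk}\le\av{|\xi+xk|}\le\sqrt{2/\pi}+Cx^2+o(1)\qquad(|x|\le1).
\]
Lemma~\ref{lem:flat} gives $x\av{sk}\le Cx^2+o(1)$.
Taking small $x$ of both signs shows that $\av{sk}\to0$.

(iii) Regard $\Phi_i=-2\log d_i+d_i^2|X_i|^2-2d_ig_i^\top UX_i+|g_i|^2$ as a function of $d_i$ and of the point $g_i$ on the fitted ellipsoid.
For bounded arguments, Eq.~\eqref{eq:R2} and Lemma~\ref{lem:position} give
\[
\Phi_i=-2\log d_i+d_i^2+|g_i'-d_iTa_i|^2+o(1),
\]
uniformly in $i$.
The choice $d_i=1$, $g_i'=Ta_i$ is admissible because $\nu\to0$.
No such replacement can decrease $\Phi$ by more than $o(1)$, so
\[
\max_i\bigl(|d_i-1|+|g_i'-Ta_i|\bigr)\to0 .
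\]
This proves the uniform consistency of the unique variances.

Put $D=\diag(\sqrt{\gamma_1},\dots,\sqrt{\gamma_r},1/c)$, which is bounded.
Then $\tilde w_i=Dw_i=(Ta_i,s_i)+o(1)$ uniformly.
In the following sums, the index runs over the explanatory variables.
The fitted regression coefficient of the objective variable $j$ on the explanatory variable $i$ is
\[
\beta_{ji}=\frac{d_i}{d_j}\,\tilde w_j^\top\Bigl(D^2+\sum_l\tilde w_l\tilde w_l^\top\Bigr)^{-1}\tilde w_i
=\frac1p\bigl\{a_j^\top\av{aa^\top}^{-1}a_i+s_js_i+o(1)\bigr\},
\]
uniformly in $i$, where we used $\av{sa}\to0$.
Hence $\sum_i\beta_{ji}a_i=a_j+o(1)$ and $\sum_i\beta_{ji}^2=O(1/p)$.
The prediction error on a new observation has variance
\[
1+\Bigl|a_j-\sum_i\beta_{ji}a_i\Bigr|^2+\sum_i\beta_{ji}^2=1+o(1).
\]
The sample mean is independent of $S$, so estimating the intercept adds only $O_P(1/N)$.
Undoing the normalization $\Psi_0=I$ gives the assertion. \qed

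\end{document}
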